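# Two Successive Gradients Can Minimize Any Analytic Strongly Convex Function to Arbitrary Accuracy in $3n$ Descent Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sufficient descent direction of Zhang, Xiao and Zhou, which combines the current gradient with the previous one. We leave the weight of the previous gradient and the steplength free. Let $f$ be a real analytic convex function on $\mathbb R^n$ with a unique minimizer. From every point with a nonsingular Hessian, these scalars can be chosen so that at most $3n$ strictly decreasing steps reach any prescribed accuracy. From almost every point $n$ steps suffice, which is optimal. This is an existence theorem, and its scalars depend on $f$. For $C^2$ functions with positive definite Hessian that satisfy a generic nondegeneracy condition, we also obtain exact termination and an explicit randomized method. From almost every starting point, and with sufficiently short auxiliary steps, this method needs $O(n^2\log(1/\varepsilon))$ iterations for relative accuracy $\varepsilon$. All results assume exact arithmetic.

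## 1. Introduction

We are concerned with the problem

$$\min f(x),\qquad x\in\mathbb R^n, \tag{1.1}$$

where $f$ is twice continuously differentiable, with gradient $g$ and Hessian $H$. Write $g_k=g(x_k)$. A line search method has the form

$$x_{k+1}=x_k+\alpha_kd_k,\qquad \alpha_k>0. \tag{1.2}$$

An, Li and Xiao [1] enforced the sufficient descent identity $g_k^\top d_k=-\|g_k\|^2$ by adding to $-g_k$ a vector orthogonal to $g_k$. Zhang, Xiao and Zhou [2] obtained this vector from the previous gradient. Their direction is the case $\lambda_k=1$ of

$$d_k=-g_k+\lambda_k\Big(I-\frac{g_kg_k^\top}{\|g_k\|^2}\Big)g_{k-1},\qquad d_0=-g_0. \tag{1.3}$$

They proved global convergence under the Grippo–Lucidi line search [3] and compared the method numerically with a conjugate gradient code. A conjugate gradient direction accumulates all earlier gradients, whereas (1.3) contains only two. Their comparison raises the question of how much is lost by this restriction.

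The conjugate gradient method terminates in $n$ steps on convex quadratics [4], and variants do so on nonlinear scalings of quadratics [5]. For a general convex function, minimization over the span of *all* earlier gradients also terminates in $n$ steps, because the gradients are then mutually orthogonal. Mudrik, Kaminer and Khargonekar [6] treat the least number of steps of such span methods as a minimum-time control problem. This is the viewpoint closest to ours.

The known guarantees for directions made of one or two gradients depend on the condition number $\kappa$ and on the accuracy. With predetermined steplengths, steepest descent has optimal complexity of order $\kappa^{0.786\ldots}\log(1/\varepsilon)$ [7, 8], and adaptive steplengths lower the exponent to $40/51$ [9]. The two-gradient plane search studied by Bello-Cruz [10] has a linear rate governed by $\kappa$. These bounds do not depend on the dimension. We ask instead for a bound that depends *only* on the dimension. To our knowledge, none was known for two successive gradients on general analytic convex functions.

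We prove the following results.

* Let $f$ be real analytic and convex with a unique minimizer. If $H(x_0)$ is nonsingular, there are scalars $\alpha_k,\lambda_k$ for which (1.2)–(1.3) decreases $f$ at every step and reaches any prescribed accuracy within $3n$ steps. For almost every $x_0$, $n$ steps suffice, as many as are needed in the worst case with unlimited memory (Theorem 3.5).
* Let $f\in C^2$ have a minimizer and a positive definite Hessian. Under a nondegeneracy condition, the minimizer can be reached exactly in $n+1$ steps (Theorem 4.3). If the condition holds almost everywhere, an explicit randomized rule with sufficiently short auxiliary steps needs $O(n^2\log(1/\varepsilon))$ iterations from almost every $x_0$ (Theorem 4.5). The condition holds after almost every linear change of variables.
* The almost-everywhere $n$-step result extends to analytic systems of equations that satisfy a standard boundary condition and whose Jacobian is not everywhere singular (Theorem 5.1). Applying the method to equations was suggested in [2].

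The constructions use very short steps and very large weights $\lambda_k$. They describe what the direction (1.3) can do in exact arithmetic, and we make no claim of numerical stability.

Section 2 gives the basic properties of the direction. Section 3 proves the main theorem. Section 4 contains the explicit method, Section 5 treats equations, and Section 6 closes with some remarks. The norm $\|\cdot\|$ is Euclidean.

## 2. Search Direction

Put $x_{-1}=x_0$ and $\Pi_k=\operatorname{span}\{g_k,g_{k-1}\}$. A *path* is a finite sequence $x_0,\dots,x_N$ whose steps $s_k=x_{k+1}-x_k$ lie in $\Pi_k$. We call $\Pi_N$ its *final plane*, although it may have dimension less than two. A path is a *descent path* if $g_k^\top s_k<0$ and $f(x_{k+1})<f(x_k)$ for every step.

Descent paths are exactly the strictly decreasing runs of (1.2)–(1.3). Indeed, if $s_k=ag_k+bg_{k-1}$ and $g_k^\top s_k<0$, then $s_k=\alpha_kd_k$ with

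$$\alpha_k=-\frac{g_k^\top s_k}{\|g_k\|^2}>0,\qquad \lambda_k=\frac b{\alpha_k}.$$

Fix $\sigma\in(0,1)$ and $\delta>0$. We call a step $s$ from $x$ *acceptable* if

$$g(x)^\top s<0,\qquad f(x+s)\le f(x)+\sigma g(x)^\top s-\delta\|s\|^2. \tag{2.1}$$

Such a step satisfies both the Armijo condition and the Grippo–Lucidi condition. Taylor's formula gives the following fact.

**Lemma 2.1.** *Suppose that $x\to\bar x$, $p\to\bar p$ and $h\downarrow0$, where $g(\bar x)^\top\bar p<0$. Then the step $hp$ from $x$ is eventually acceptable.*

A difference of nearby gradients approximates a Hessian–vector product, as in Jacobian-free Newton–Krylov methods [11]. Two successive gradients therefore suffice to carry out Horner's rule. Given $\tau>0$ and coefficients $c=(c_0,c_1,\dots)$, set $p_0=c_0g_0$ and

$$x_{k+1}=x_k+\tau_kp_k,\qquad p_{k+1}=\frac{g_{k+1}-g_k}{\tau_k}+c_{k+1}g_{k+1}. \tag{2.2}$$

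Here $\tau_k=-\tau$ if $g_k^\top p_k\ge0$, and $\tau_k=\tau$ otherwise. Since $p_k\in\Pi_k$, this recursion generates a path.

**Lemma 2.2.** *Let $\tau\downarrow0$, $x_0\to\bar x$ and $c\to\bar c$ in (2.2). For each fixed $k$, we have $x_k\to\bar x$ and*

$$p_k\to\bar p_k(\bar c):=\sum_{j=0}^k\bar c_jH(\bar x)^{k-j}g(\bar x). \tag{2.3}$$

*If $g(\bar x)^\top\bar p_k(\bar c)\ne0$, then step $k$ is eventually acceptable.*

*Proof.* We have

$$\frac{g_{k+1}-g_k}{\tau_k}=\Big(\int_0^1H(x_k+t\tau_kp_k)\,dt\Big)p_k.$$

The limits follow by induction on $k$. The last assertion follows from Lemma 2.1 and the choice of the sign of $\tau_k$. □

We call a point $x$ *cyclic* if $g(x),H(x)g(x),\dots,H(x)^{n-1}g(x)$ are linearly independent. At a cyclic point, (2.3) produces every direction. An analytic convex function need not have any cyclic point, so the main theorem requires a further idea.

## 3. Analytic Convex Functions

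Throughout this section we make the following assumption.

*Assumption 3.1.* The function $f$ is real analytic and convex on $\mathbb R^n$ and has a unique minimizer $x^*$.

If a steepest descent step of length parameter $h$ arrives at $x$, then the previous gradient $G$ satisfies

$$G=g(x+hG). \tag{3.1}$$

For negative $h$, the same equation defines Moreau's proximal point [12], which tends to $x^*$ as $h\to-\infty$. By analyticity, the previous gradients belonging to small positive $h$ therefore span a space containing $x^*-x$. We will combine their Taylor coefficients, using one step for each dimension.

By the analytic implicit function theorem, (3.1) has a unique solution near $g(x)$ for small $|h|$. It is jointly analytic in $(x,h)$, and we write

$$G(x,h)=\sum_{i\ge0}h^iw_i(x). \tag{3.2}$$

Each $w_i$ is an analytic vector field on $\mathbb R^n$, with $w_0=g$ and $w_1=Hg$.

Fix $x_0\ne x^*$. Let $X\subset\mathbb R^n$ be a set containing every point of every path from $x_0$. We will use two choices: the smallest such set, and $\mathbb R^n$.

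We select vector fields $v_0,v_1,\dots$ as follows. Put $v_0=g$. For $k\ge1$, let $q_k$ be the least integer $q\ge1$ such that

$$v_0,\dots,v_{k-1},H^{k-1}w_q$$

are linearly independent at some point of $X$, and put $v_k=H^{k-1}w_{q_k}$. Let $m\le n$ be the first index for which no such $q$ exists, and set $q_m=\infty$.

Let $\Gamma$ be the Gram determinant of $v_0,\dots,v_{m-1}$, and let $U=\{\Gamma\ne0\}$. The function $\Gamma$ is analytic, and the open set $U$ meets $X$. Define

$$V_k(x)=\operatorname{span}\{v_0(x),\dots,v_{k-1}(x)\},\qquad 1\le k\le m.$$

The minimality of $q_k$ gives

$$H(x)^{k-1}w_i(x)\in V_k(x)\qquad(x\in U\cap X,\ \ 1\le i<q_k). \tag{3.3}$$

We need three lemmas.

**Lemma 3.2.** *If $x\in U\cap X$ and $H(x)$ is nonsingular, then $w_i(x)\in V_m(x)$ for all $i\ge0$.*

*Proof.* We evaluate everything at $x$ and put $V_{m+1}=V_m$. We claim that $HV_k\subset V_{k+1}$ for $1\le k\le m$.

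The space $HV_1$ is spanned by $w_1$. This vector equals $v_1$ if $q_1=1$, and otherwise it lies in $V_1$ by (3.3). So the claim holds for $k=1$.

Suppose that it holds for some $k<m$. For $1\le i<q_k$, (3.3) gives $H^kw_i\in HV_k\subset V_{k+1}$. Hence $q_{k+1}\ge q_k$. If equality holds, then $Hv_k=v_{k+1}$. Otherwise $Hv_k=H^kw_{q_k}\in V_{k+1}$ by (3.3). In both cases $HV_{k+1}\subset V_{k+2}$, which proves the claim.

Thus $V_m$ is invariant under $H$, and hence under $H^{-1}$. It contains $w_0$, and (3.3) with $k=m$ shows that it contains the other $w_i$. □

**Lemma 3.3.** *Let a path from $x_0$ end at $x\in U$, and let $r$ belong to its final plane. Let $1\le k\le m$, $v\in V_k(x)$ and $\eta>0$. The path can be extended by $k-1$ acceptable steps, of total length less than $\eta$, so that its new final plane contains a vector within $\eta$ of*

$$H(x)^{k-1}r+v.$$

*Proof.* For $k=1$, the vector $r+v$ already lies in the final plane. Assume the assertion for some $k<m$ and for all paths. Let

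$$v=\sum_{j<k}c_jv_j(x)+c\,v_k(x)\in V_{k+1}(x),\qquad q=q_k.$$

Only an approximation is required, so we may perturb $c$ and assume that $c\ne0$ and $g(x)^\top(g(x)+r/c)\ne0$. Take the step to

$$x'=x-hg(x)-\frac{h^q}{c}\,r. \tag{3.4}$$

If $q\ge2$, let $h>0$. If $q=1$, let $h$ have the sign of $g(x)^\top(g(x)+r/c)$. For small $|h|$, the step is acceptable by Lemma 2.1, and $x'\in U\cap X$.

The point $y=x-hg(x)=x'+h^qr/c$ satisfies $g(x)=g(y+hg(x))$. Therefore $g(x)=G(y,h)$. The derivative of $G$ in its first argument equals $H(x)$ at $(x,0)$, so

$$
\begin{aligned}
g(x)&=G(x',h)+\frac{h^q}{c}H(x)r+O(|h|^{q+1})\\
&=g(x')+\sum_{i=1}^qh^iw_i(x')+\frac{h^q}{c}H(x)r+O(|h|^{q+1}).
\end{aligned}
$$

Consequently, the new final plane contains

$$r':=c\,h^{-q}\big(g(x)-g(x')\big)=H(x)r+c\,w_q(x')+e+O(|h|), \tag{3.5}$$

where

$$e=c\sum_{1\le i<q}h^{i-q}w_i(x').$$

The vector $e$ may be unbounded as $h\to0$, but the remaining steps can cancel it. By (3.3), $H(x')^{k-1}e$ lies exactly in $V_k(x')$. Hence

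$$v':=\sum_{j<k}c_jv_j(x')-H(x')^{k-1}e\in V_k(x').$$

Since $v_k=H^{k-1}w_q$, equation (3.5) gives

$$H(x')^{k-1}r'+v'\longrightarrow H(x)^kr+v\qquad(h\to0).$$

Fix $h$ so small that the error in this limit and the length of (3.4) are both less than $\eta/2$. Then apply the induction hypothesis to $x',r',v'$ with tolerance $\eta/2$. This proves the assertion for $k+1$. □

The next lemma moves an exceptional starting point into $U$. Its proof is a rank argument of the kind used for accessibility in discrete-time control [13].

**Lemma 3.4.** *Let $X$ be the set of all points of all paths from $x_0$. There is a path of at most $2n$ acceptable steps, of arbitrarily small total length, that ends in $U$.*

*Proof.* Define analytic maps on $\mathbb R^{2n}$ by

$$T_{a,b}(x,y)=\big(x-ag(x)-bg(y),\,x\big).$$

Let $\Phi_N:\mathbb R^{2N}\to\mathbb R^{2n}$ send $(a_0,b_0,\dots,a_{N-1},b_{N-1})$ to the state obtained from $(x_0,x_0)$ by applying the corresponding maps in order. Since $T_{0,0}$ fixes the initial state,

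$$\Phi_{N+1}(0,0,\theta)=\Phi_N(\theta).$$

The maximal rank $\rho_N$ of the derivative of $\Phi_N$ is therefore nondecreasing in $N$, and it is at most $2n$. Choose $N\le2n$ with $\rho_N=\rho_{N+1}$.

Let $\phi$ be analytic on $\mathbb R^{2n}$ with $\phi\circ\Phi_N\equiv0$. Choose $\theta$ at which $\Phi_N$ has rank $\rho_N$. Then $\Phi_{N+1}$ has constant rank $\rho_N$ near $(0,0,\theta)$, so it maps a neighborhood of this point onto a submanifold $M$ of that dimension. Near $\theta$, the map $\Phi_N$ is a submersion into $M$. Its image thus contains a neighborhood of $\Phi_N(\theta)$ in $M$. It follows that $\phi\circ\Phi_{N+1}$ vanishes on an open set, and hence everywhere.

We have shown, for $j=N$, that every analytic function vanishing on the image of $\Phi_j$ vanishes on the image of $\Phi_{j+1}$. Applying this statement to the functions $\phi\circ T_{a,b}$ proves it for $j+1$. By induction it holds for all $j\ge N$.

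Now take $\phi(x,y)=\Gamma(x)$. Since $U$ meets $X$, we conclude that $\phi\circ\Phi_N\not\equiv0$. This analytic function is then nonzero on a dense set. In particular, for any $\eta>0$, it is nonzero at some parameter with all $a_k,b_k\in(0,\eta)$. As $\eta\to0$, we have $s_k/(a_k+b_k)\to-g_0$, so the steps are eventually acceptable by Lemma 2.1. □

**Theorem 3.5.** *Suppose that Assumption 3.1 holds.*

*(a) If $H(x_0)$ is nonsingular, then for every $\varepsilon>0$ there is a descent path of at most $3n$ steps from $x_0$ that ends within $\varepsilon$ of $x^*$.*

*(b) For every $x_0$ outside a closed set of measure zero, and every $\varepsilon>0$, there is such a path of at most $n$ steps.*

*In both cases, all steps except possibly the last satisfy (2.1).*

*Proof.* We may assume that $x_0\ne x^*$. We first reach a point $x\in U\cap X$ with $H(x)$ nonsingular.

*Case (a).* Take $X$ as in Lemma 3.4. That lemma gives such a point after at most $2n$ steps, since $H$ is nonsingular near $x_0$.

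*Case (b).* Take $X=\mathbb R^n$, so that $\Gamma$ does not depend on $x_0$. A convex function with a unique minimizer satisfies $f(y)\ge a\|y\|-b$ for some $a>0$ and some $b$. Every vector of norm less than $a$ is therefore a value of $g$. By Sard's theorem, $\det H\not\equiv0$. The zero set of the analytic function $\Gamma\det H$ is thus closed and has measure zero. Outside this set we take $x=x_0$.

Next we show that

$$x^*-x\in V_m(x). \tag{3.6}$$

For $t\ge0$, let $y(t)$ minimize $tf(y)+\frac12\|y-x\|^2$. Then

$$y(t)+t\,g(y(t))=x.$$

Since $I+tH$ is nonsingular, $y(t)$ is analytic on $[0,\infty)$. For small $t$, we have $g(y(t))=G(x,-t)$.

Let $u\perp V_m(x)$. By Lemma 3.2 and (3.2), the analytic function $u^\top g(y(t))$ vanishes for small $t$, and hence for all $t\ge0$. Thus $y(t)-x=-t\,g(y(t))\in V_m(x)$. Moreover,

$$f(y(t))\le f(x^*)+\frac{\|x^*-x\|^2}{2t},$$

so $y(t)\to x^*$ as $t\to\infty$. This proves (3.6).

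Finally, apply Lemma 3.3 with $k=m$, $r=0$ and $v=x^*-x$. After $m-1$ acceptable steps we reach a point $\tilde x$ whose final plane contains a vector $p$, with

$$\|\tilde x-x\|<\eta,\qquad \|p-(x^*-x)\|\le\eta.$$

We have $g(x)^\top(x^*-x)\le f(x^*)-f(x)<0$. For small $\eta$, it follows that $g(\tilde x)^\top p<0$, that $f(\tilde x+p)<f(\tilde x)$, and that $\|\tilde x+p-x^*\|<\varepsilon$. Taking $p$ as the last step uses $m\le n$ steps from $x$. □

*Remark 3.6.* The number $n$ in (b) is optimal, even if all earlier gradients may be used. Consider a strictly convex quadratic with distinct eigenvalues, for which almost every $x_0$ is cyclic. The first $n-1$ steps stay in the closed set

$$x_0+\operatorname{span}\{g_0,\dots,H^{n-2}g_0\}.$$

For cyclic $x_0$, this set does not contain $x^*=x_0-H^{-1}g_0$.

*Remark 3.7.* The exception for the last step is necessary. If $N$ steps all satisfy (2.1), then $\delta\|x_N-x_0\|^2\le N(f(x_0)-f(x^*))$, which rules out any bound depending only on $n$. The last step may, however, be replaced by an exact line search, because this can only lower the final value.

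## 4. Sufficient Descent Method

We now replace analyticity by cyclicity. This gives exact termination and a rule that needs no advance knowledge of the minimizer.

*Assumption 4.1.* We have $n\ge2$, the function $f$ is $C^2$ with $H(x)$ positive definite for all $x$, and $f$ has a minimizer $x^*$.

If $f$ is analytic and has one cyclic point, then almost every point is cyclic. In general, cyclicity can be obtained by a change of variables, which may be taken arbitrarily close to the identity.

**Lemma 4.2.** *Under Assumption 4.1, for almost every matrix $S\in\mathbb R^{n\times n}$, almost every point is cyclic for $u\mapsto f(Su)$.*

*Proof.* Fix $x\ne x^*$. At $u=S^{-1}x$, the new gradient and Hessian are $S^\top g(x)$ and $S^\top H(x)S$. The determinant that tests cyclicity is a polynomial in $S$.

Take $S=H(x)^{-1/2}Q\Lambda$, where $\Lambda$ is diagonal with distinct positive entries, and $Q$ is orthogonal and such that $Q^\top H(x)^{-1/2}g(x)$ has no zero entry. The determinant is then a nonzero multiple of a Vandermonde determinant. Hence the polynomial is nonzero for almost every $S$. Fubini's theorem completes the proof. □

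**Theorem 4.3.** *Suppose that Assumption 4.1 holds and $x_0$ is cyclic. There is a descent path of $n+1$ steps that ends exactly at $x^*$. Its first $n$ steps satisfy (2.1).*

*Proof.* Use the notation (2.3) at $\bar x=x_0$. Let $\sum_{j=0}^n\chi_jt^{n-j}$ be the monic characteristic polynomial of $H(x_0)$. The Cayley–Hamilton theorem gives $\bar p_n(\chi)=0$.

Let $\mu$ be an eigenvalue and let $k<n$. The sum $\sum_{j\le k}\chi_j\mu^{k-j}$ is the coefficient of $t^{n-1-k}$ in the quotient of the characteristic polynomial by $t-\mu$. All eigenvalues are positive, so this sum is nonzero and has sign $(-1)^k$. Therefore $g_0^\top\bar p_k(\chi)\ne0$ for $k<n$.

By cyclicity, there is $c^*\in\mathbb R^{n+1}$ with $\bar p_n(c^*)=x^*-x_0$. After adding a large multiple of $\chi$, we also have $g_0^\top\bar p_k(c^*)\ne0$ for all $k<n$. Fix $c_0=c_0^*$. Let $z=(c_1,\dots,c_n)$ vary in a closed ball $B$ about $z^*=(c_1^*,\dots,c_n^*)$ on which these inner products remain nonzero.

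Run $n$ steps of (2.2) and put $E_\tau(z)=x_n+p_n$. By Lemma 2.2 and compactness, for small $\tau$ all these steps are acceptable, and the signs of the $\tau_k$ are constant on $B$. Thus $E_\tau$ is continuous. Moreover, uniformly on $B$,

$$E_\tau(z)\to x^*+A(z-z^*),$$

where $A$ is the invertible matrix with columns $H(x_0)^{n-j}g_0$, $1\le j\le n$.

For small $\tau$, the map $z\mapsto z-A^{-1}(E_\tau(z)-x^*)$ sends $B$ into itself. Brouwer's theorem gives $z$ with $E_\tau(z)=x^*$. The last step $p_n=x^*-x_n$ is a descent step by convexity. □

The explicit method chooses its scalars by the center of gravity method of Levin [14] and Newman [15]. It uses an exact line search to obtain a valid cut without increasing $f$, a device also used by Bubeck and Lee [16].

*Algorithm 4.4.*

*Step 1.* Choose a starting point $x$, a closed ball $K=K_0$ containing $x^*$, and $\tau>0$.

*Step 2.* From $x$, take $n-1$ steps of (2.2) with $c=(1,0,\dots,0)$. Record the vectors $p_0,\dots,p_{n-1}$ as $b_0,\dots,b_{n-1}$.

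*Step 3.* Let $\bar z$ be the centroid of $K$ and $\rho$ its distance from the boundary of $K$. Draw $\xi$ independently and uniformly from the unit ball, and set $z=\bar z+\rho\xi/(2n)$. Solve

$$\sum_{j=0}^{n-1}c_jb_{n-1-j}=z-x.$$

*Step 4.* Restart (2.2) at the current iterate with these coefficients, and take $n-1$ steps.

*Step 5.* Minimize $f$ on the line through the current iterate with direction $p_{n-1}$, and call the result $x$.

*Step 6.* Replace $K$ by $\{y\in K:g(x)^\top(y-z)\le0\}$ and return to Step 2.

The algorithm stops if the linear system in Step 3 is singular. One cycle consists of $2n-1$ iterations. Apart from one exact line search per cycle, the only information used about $f$ is its gradient at the iterates.

**Theorem 4.5.** *Suppose that Assumption 4.1 holds and almost every point is cyclic. Let $0<\varepsilon<1$ and $J=\lceil6n\ln(1/\varepsilon)\rceil$. For almost every starting point, with probability one, there is $\tau_0>0$ such that the following holds for all $0<\tau<\tau_0$. The first $J$ cycles of Algorithm 4.4 are well defined and form a descent path of $N=(2n-1)J$ steps, and*

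$$f(x_N)-f(x^*)<\varepsilon\Big(\max_{K_0}f-f(x^*)\Big). \tag{4.1}$$

*The threshold $\tau_0$ may depend on all the data and on the random draws.*

*Proof.* We first consider an ideal process with the same random draws. It omits the short steps and replaces $x$ by the minimizer of $f$ on the line through $x$ and $z$. The point $z$ is interior to $K$, so each new $K$ has nonempty interior.

*The ideal iterates are cyclic.* By Fubini's theorem, we may draw the starting point from a Gaussian distribution. Suppose that the current point $x$ has an absolutely continuous distribution. Given the past, $z$ also has one. Hence so does the pair $(x,p)$, where $p=z-x$.

Almost surely, $g(x)^\top p\ne0$ and the line misses $x^*$. On the open set of such pairs, the line minimizer $y=x+tp$ is a $C^1$ function of $(x,p)$, by the implicit function theorem. This function has a local $C^1$ right inverse through each pair: for $y'$ near $y$, let $p'$ be the projection of $p$ onto $g(y')^\perp$, and take the pair $(y'-tp',p')$. It is therefore a submersion, and preimages of null sets are null. So the next point has an absolutely continuous distribution.

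By induction, all ideal iterates are almost surely cyclic. At each of them, the equation $\bar p_{n-1}(c)=z-x$ determines $c$. For $k<n$, the number $g(x)^\top\bar p_k(c)$ is a nonzero linear function of $c$, since the coefficient of $c_k$ is $\|g(x)\|^2$. Thus, almost surely,

$$g(x)^\top\bar p_k(c)\ne0\qquad(0\le k<n). \tag{4.2}$$

*The ideal process attains the accuracy (4.1).* Grünbaum's theorem [17] states that a closed half-space containing the centroid of a convex body contains at least the fraction $1/e$ of its volume. With $\theta=1/(2n)$, the body

$$(1-\theta)K+\theta(\bar z+\rho\xi)\subset K$$

has centroid $z$ and volume at least $\frac12\operatorname{vol}K$. Each cut therefore removes at least the fraction $1/(2e)$ of the volume. Since $2e<6$, after $J$ cuts the volume is less than $\varepsilon^n\operatorname{vol}K_0$.

Some point $y$ of $x^*+\varepsilon(K_0-x^*)$ has then been removed. If $x$ is the line minimizer defining that cut, then $g(x)^\top(y-z)>0$ and $g(x)^\top(z-x)=0$. By convexity,

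$$f(x)<f(y)\le f(x^*)+\varepsilon\Big(\max_{K_0}f-f(x^*)\Big).$$

Later ideal iterates have no larger value.

*The algorithm converges to the ideal process.* Fix a realization with the above properties and let $\tau\downarrow0$. Suppose that, at the start of a cycle, the point $x$ and the body $K$ converge to their ideal counterparts, the latter in the Hausdorff metric. Then $z$ converges.

By Lemma 2.2, $b_k\to H^kg$, evaluated at the ideal point. The steps in Step 2 are eventually acceptable because $g^\top H^kg>0$. By cyclicity, the linear system is eventually nonsingular and its solution converges. By Lemma 2.2 and (4.2), the steps in Step 4 are eventually acceptable, and $p_{n-1}$ tends to the ideal $z-x$. By (4.2) with $k=n-1$, Step 5 is eventually a descent step.

The line minimizer converges, and its limiting gradient is nonzero. The new body converges as well, because its limit has nonempty interior. Induction over the $J$ cycles, together with the strict inequality for the ideal process, proves (4.1). □

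## 5. Nonlinear Equations

Let $F:\mathbb R^n\to\mathbb R^n$ be real analytic, and define paths with $F$ in place of $g$. Lemmas 3.2 and 3.3 use neither convexity nor the symmetry of $H$. They remain valid with $g=F$ and $H=F'$, once the word "acceptable" is deleted. We replace the proximal curve by the homotopy curve of Chow, Mallet-Paret and Yorke [18].

**Theorem 5.1.** *Suppose that $F$ is real analytic, that $\det F'\not\equiv0$, and that $y^\top F(y)\ge0$ on some sphere $\|y\|=R>0$. For almost every $x_0$ with $\|x_0\|<R$, there is a zero $x^*$ of $F$ such that paths of at most $n$ steps from $x_0$ come arbitrarily close to $x^*$.*

*Proof.* Take $X=\mathbb R^n$. By analyticity and Sard's theorem, almost every $x_0$ lies in $U$, has nonsingular $F'(x_0)$, and is a regular value of $(y,t)\mapsto y+tF(y)$.

For such a point, the solutions of $y+tF(y)=x_0$ form a closed analytic submanifold of $\mathbb R^{n+1}$ of dimension one. It meets $t=0$ only at $(x_0,0)$, and it does so transversally. The component through this point is therefore not a circle, and its branch in $t>0$ is unbounded. The branch cannot meet $\|y\|=R$, because there

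$$y^\top(y+tF(y))\ge R^2>y^\top x_0.$$

Hence $y$ is bounded and $t$ is unbounded along the branch. Since $F(y)=(x_0-y)/t$, the points $y$ accumulate at a zero $x^*$.

Let $u\perp V_m(x_0)$. By Lemma 3.2 and (3.2), $u^\top F(y)$ vanishes near the start of the branch, and by analyticity it vanishes on all of it. Thus $y-x_0\in V_m(x_0)$ along the branch, and so $x^*-x_0\in V_m(x_0)$. Lemma 3.3, followed by one final step, completes the proof. □

The previous residual is essential here. The map $F(x)=(-x_2,x_1)$ satisfies the hypotheses, but no step along $F(x)$ alone decreases the distance to its zero.

## 6. Concluding Remarks

For analytic convex functions with a unique minimizer, and from almost every starting point, two successive gradients give the same worst-case number of steps to arbitrary accuracy as the span of all gradients. This remains true when every step is a decreasing step along a sufficient descent direction. Consequently, on analytic strongly convex functions, no lower bound that holds for all choices of $\alpha_k$ and $\lambda_k$ and for a positive accuracy can exceed $3n$ steps.

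The results do not provide a practical large-scale solver. Theorems 3.5, 4.3 and 5.1 assert only that suitable scalars exist. Algorithm 4.4 computes its scalars, but it stores additional vectors and computes centroids to do so, and we have not estimated $\tau_0$.

We leave three questions open. The first is whether exact termination in $O(n)$ steps holds for all analytic strongly convex functions. The second is whether a bound depending only on $n$ holds for smooth functions with neither analyticity nor cyclicity. The third is how the number of steps grows when $|\lambda_k|$ is bounded.
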